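\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Ft}{\widetilde{\calF}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\logdet}{\mathsf{logdet}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Near-optimality of generalized Golub--Kahan approximations for hyperparameter estimation in linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the generalized Golub--Kahan (genGK) approximation of the empirical Bayes objective function in linear Gaussian inverse problems. Hall-Hooper, Saibaba, Chung, and Miller bounded its error in terms of a trace residual, whose decay rate was not determined, and the squared norm of the data. We bound the error by the tail of the singular values. If the singular values are log-convex and the data coefficients decrease in magnitude, then at every iteration the trace residual and the log-determinant error are at most twice those of the truncated SVD of the same rank. The constant two is optimal for every rank. A comparison principle extends the result to all problems with simple singular values and nonzero data coefficients: irregular data cost logarithmically many extra iterations, and a bounded distortion of the spectral gaps costs constant factors. With no assumption on the spectrum, we also show that the data term of the earlier bound can be deleted after an explicit number of iterations. All estimates are nonasymptotic.
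\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, the prior and the noise model usually depend on hyperparameters that must be learned from the observations. Empirical Bayes methods choose them by minimizing the negative logarithm $\calF$ of the marginal posterior density. Each evaluation of $\calF$ involves a log-determinant and a linear solve with a large matrix that is available only through matrix-vector products.

Hall-Hooper, Saibaba, Chung, and Miller~\cite{HSCM} replace $\calF$ by an approximation $\Ft_k$ built from $k$ steps of the generalized Golub--Kahan (genGK) bidiagonalization. Their main error estimate~\cite[Proposition 3.2]{HSCM} is
\begin{equation}\label{eq:old}
|\calF-\Ft_k|\le\frac12\left[\xi_k+\beta_1^2\frac{\xi_k}{1+\xi_k}\right].
\end{equation}
Here $\beta_1$ is the norm of the whitened data, and $\xi_k$ is the part of the trace of the prior-preconditioned Hessian that the Krylov subspace misses.

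Two observations in their experiments are not explained by~\eqref{eq:old}. First, genGK is about as accurate as the truncated SVD, although the analysis shows only that $\xi_k$ is nonincreasing. Second, the term with $\beta_1^2$ is far larger than the error it controls; they list its improvement as future work.

\paragraph{Overview of Main Contributions.} Let $\sigma_j$ be the singular values of the whitened forward operator. We prove the following.
\begin{enumerate}
\item For log-convex singular values and data coefficients of nonincreasing magnitude,
\[
\xi_k\le 2\sum_{j>k}\sigma_j^2,\qquad \calF-\Ft_k\le\sum_{j>k}\log(1+\sigma_j^2)
\]
for every $k$, and neither constant can be reduced. The class includes algebraic, stretched exponential, and geometric decay at any rate.
\item Rescaling the data coefficients by factors in $[1/\kappa,1]$ delays the decrease of $\xi_k$ by at most $2\log\kappa$ iterations, whatever the size of the spectral gaps. A similar estimate holds when the spectrum is distorted. Together with the first item, this gives our main result, Theorem~\ref{thm:main}.
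\item For every spectrum, $0\le\calF-\Ft_k\le\xi_k/2$ once $k\ge\#\{j:\sigma_j>1\}+\log_2\beta_1$. We also give a posteriori bounds that are never worse than~\eqref{eq:old} and that overestimate each part of the error by a factor of at most $1+\xi_k$.
\end{enumerate}
The first two items are the principal new results. The third adapts classical tools.

\subsection{Related work}
The genGK process was developed for Bayesian inversion in~\cite{CS}, and the residual $\xi_k$ was used to bound posterior errors in~\cite{SCP}. Li~\cite{Li} gives error bounds for a related posterior approximation in the data space. Other recent approaches to hyperparameters use Monte Carlo estimates of the log-determinant~\cite{CMSS,BCDS} or amortized low-rank factorizations~\cite{RS}. They concern approximations other than $\Ft_k$.

The closest a priori results are about low-rank approximation. Jia~\cite{Jia} compares Golub--Kahan bidiagonalization with the truncated SVD in the spectral norm. His estimates contain a ratio of data coefficients as a factor and, for algebraic decay, a factor that grows with $k$. Meyer, Musco, and Musco~\cite[Theorem 1]{MMM} show that a single Gaussian starting vector in $\R^n$ gives a rank-$\ell$ approximation within a constant factor of optimal, with probability $1-\varepsilon$, after
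\begin{equation}\label{eq:mmm}
O\big(\ell\log(1/g_{\min})+\log(n/\varepsilon)\big)
\end{equation}
iterations. Here $g_{\min}$ is the smallest relative gap among the leading $\ell$ singular values. Chen et al.~\cite{CEMMR} treat all block sizes. For algebraic decay the first term of~\eqref{eq:mmm} is of order $\ell\log\ell$, whereas we reach twice the optimal rank-$\ell$ trace residual after $\ell+2\log(n^2/\varepsilon)$ iterations. Those papers also give $(1+\epsilon)$ and spectral norm guarantees for an output of rank exactly $\ell$, which we do not address. Potential theory gives an asymptotic description of Ritz values~\cite{Kui}.

Several ingredients of our proofs come from earlier work. The bound on the quadratic term is the argument for superlinear convergence of conjugate gradients~\cite{Win}. The passage from the trace to the log-determinant is a version of the transfer principle of Persson, Meyer, and Musco~\cite{PMM}. The a posteriori bounds are close to Gauss--Radau estimates~\cite{GM} and to the trace bounds in~\cite{Tit,ABW}. Differentiating a Jacobi matrix with respect to its spectral weights is familiar from the Toda lattice~\cite{Mos}, and our comparison principle is a finite propagation speed estimate in the spirit of~\cite{LR}. The index shift in Lemma~\ref{lem:shift} was suggested by the discrete loop equations of~\cite{BGG}.

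\subsection{Outline of the paper}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:analysis} states the error bounds, Section~\ref{sec:models} applies them to model problems, and Section~\ref{sec:conclusions} discusses their limits. The proofs are in the appendices.

\section{Background and Problem Setup}\label{sec:background}

\subsection{The empirical Bayes objective}
Let $d=As+\eta$ with $A\in\R^{m\times n}$ and independent $s\sim\calN(\mu,Q)$, $\eta\sim\calN(0,R)$. The mean $\mu$ and the positive definite matrices $Q,R$ depend on hyperparameters $\theta$, which have density $\pi_{\rm hyp}$. With $Z=AQA^\top+R$, the objective function is
\[
\calF=-\log\pi_{\rm hyp}(\theta)+\tfrac12\logdet(Z)+\tfrac12(d-A\mu)^\top Z^{-1}(d-A\mu).
\]
Except in Section~\ref{ssec:two}, $\theta$ is fixed.

\subsection{Notation}
Put
\[
\Ah=R^{-1/2}AQ^{1/2},\qquad H=\Ah^\top\Ah,\qquad b=R^{-1/2}(d-A\mu),\qquad\beta_1=\|b\|_2 .
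\]
Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $\Ah$, and set $\lambda_j=\sigma_j^2$ and $\lambda_{r+1}=0$. The \emph{data coefficients} $c_1,\dots,c_r$ are the components of $b$ along the corresponding left singular vectors. We write
\[
\tau_\ell=\sum_{j>\ell}\lambda_j,\qquad L_\ell=\sum_{j>\ell}\log(1+\lambda_j),\qquad k_0=\#\{j:\lambda_j>1\}.
\]
A positive sequence $\nu_1,\dots,\nu_r$ is \emph{log-convex} if $\nu_j^2\le\nu_{j-1}\nu_{j+1}$ for $1<j<r$. The polynomials of degree at most $k$ form the space $\calP_k$, and $\calP_{-1}=\{0\}$.

\subsection{Generalized Golub--Kahan bidiagonalization}
We assume exact arithmetic. In whitened variables, genGK is the usual bidiagonalization of $\Ah$ started from $\beta_1u_1=b$ and $\alpha_1v_1=\Ah^\top u_1$:
\begin{equation}\label{eq:gk}
\Ah v_i=\alpha_iu_i+\beta_{i+1}u_{i+1},\qquad \Ah^\top u_{i+1}=\beta_{i+1}v_i+\alpha_{i+1}v_{i+1}.
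\end{equation}
The $u_i$ are orthonormal, as are the $v_i$. In matrix form $\Ah V_k=U_{k+1}B_k$ with $B_k$ lower bidiagonal. The matrix $\Pi_k=V_kV_k^\top$ is the orthogonal projector onto $\calK_k=\{p(H)\Ah^\top b:p\in\calP_{k-1}\}$. The eigenvalues of $T_k=V_k^\top HV_k$ are the Ritz values, and
\[
\xi_k=\trace(H)-\trace(T_k)=\|\Ah(I-\Pi_k)\|_F^2 .
\]

The approximation $\Ft_k$ of~\cite{HSCM} replaces $Z$ by $R^{1/2}W_kR^{1/2}$, where $W_k=I+\Ah\Pi_k\Ah^\top$. Therefore
\begin{equation}\label{eq:split}
\calF-\Ft_k=\tfrac12(D_k-E_k),
\end{equation}
where the log-determinant error and the quadratic error are
\[
D_k=\logdet(I+H)-\logdet(I+T_k),\qquad E_k=b^\top W_k^{-1}b-b^\top(I+\Ah\Ah^\top)^{-1}b .
\]
Both are nonnegative, because $W_k\preceq I+\Ah\Ah^\top$.

Our benchmark is the truncated SVD of rank $k$. Its trace residual is $\tau_k$ and its log-determinant error is $L_k$. By Cauchy interlacing, $\xi_k\ge\tau_k$ and $D_k\ge L_k$.

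\section{Error analysis of the genGK approximation}\label{sec:analysis}

\subsection{Comparison with the truncated SVD}
The subspace $\calK_k$ reaches the range of $H$, and $\xi_k$ reaches zero, if and only if
\begin{equation}\label{eq:S}
\lambda_1>\dots>\lambda_r>0\qquad\text{and}\qquad c_j\ne0\ \text{ for all }j. \tag{S}
\end{equation}
We assume~\eqref{eq:S} in this subsection and the next. The departure of the data from monotonicity is measured by
\[
\kappa=\max_{i\le j}|c_j|/|c_i|\ \ge1 ,
\]
and the departure of the spectrum from log-convexity is measured as follows.

\begin{definition}\label{def:reg}
Let $\Gamma,G\ge1$ and let $M\ge1$ be an integer. The spectrum is \emph{$(\Gamma,M,G)$-regular} if there is a log-convex sequence $\nu_1>\dots>\nu_r>0$ such that, with $\nu_{r+1}=0$, the ratios $\gamma_{ij}=(\lambda_i-\lambda_j)/(\nu_i-\nu_j)$, $1\le i<j\le r+1$, satisfy
\begin{equation}\label{eq:reg}
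\frac1{\Gamma G}\le\gamma_{ij}\le1\quad\text{always},\qquad\quad\gamma_{ij}\ge\frac1\Gamma\quad\text{if $j-i\ge M$ or $j=r+1$}.
\end{equation}
\end{definition}

A log-convex spectrum has $\Gamma=M=G=1$. The case $G=1$ says that consecutive gaps agree with those of a log-convex sequence up to a factor $\Gamma$; every simple spectrum has this property for some $\Gamma$. The parameters $M$ and $G$ allow clusters of up to $M$ eigenvalues to be tighter by a further factor $G$. Finally, set
\[
\chi_k=\beta_1^2\prod_{j=1}^k\Big(\frac{\lambda_j}{1+\lambda_j}\Big)^2 .
\]

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:S} and let the spectrum be $(\Gamma,M,G)$-regular. Let $0\le\ell<r$ and $1\le k\le r$ be integers with
\begin{equation}\label{eq:count}
k\ge\Gamma^2(\ell+4M\log G)+2\log\kappa .
\end{equation}
Then $\xi_k\le2\Gamma\tau_\ell$, $D_k\le2\Gamma L_\ell$, and
\begin{equation}\label{eq:main}
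\frac12L_k-\frac{\chi_k}{2}\,\frac{\lambda_{k+1}}{1+\lambda_{k+1}}\ \le\ \calF-\Ft_k\ \le\ \Gamma L_\ell .
\end{equation}
If also $k\ge k_0+\log_2\beta_1$, then
\begin{equation}\label{eq:main2}
\frac12\sum_{j>k+1}\log(1+\sigma_j^2)\ \le\ \calF-\Ft_k\ \le\ \Gamma\sum_{j>\ell}\log(1+\sigma_j^2).
\end{equation}
For every $k\ge1$, the constants in the three upper bounds are optimal in the case $\Gamma=G=\kappa=1$, $\ell=k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To compare with~\eqref{eq:old}, take $\Gamma=G=\kappa=1$ and suppose that $\xi_k\le1$. The right-hand side of~\eqref{eq:old} is then at least $\beta_1^2L_k/4$, while that of~\eqref{eq:main2} is $L_k$. The gain is at least $\beta_1^2/4$. For data drawn from the model, the expectation of $\beta_1^2$ is $m+\trace(H)$, so the gain grows with the number of observations.

The theorem is assembled from the next three propositions.

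\subsection{The trace residual}
In the basis of right singular vectors,
\begin{equation}\label{eq:coord}
\calK_k=\big\{(\sigma_jc_jp(\lambda_j))_{j=1}^r:\ p\in\calP_{k-1}\big\}.
\end{equation}
Thus $\xi_k=\xi_k(\lambda,c)$ depends only on the eigenvalues and on the magnitudes $|c_j|$. We have $\xi_0=\tau_0$ and $\xi_k=0$ for $k\ge r$. For real $x\ge0$ we define $\xi_x$ by linear interpolation between integers.

\begin{proposition}\label{prop:two}
Assume~\eqref{eq:S}. If $\lambda$ is log-convex and $|c_1|\ge\dots\ge|c_r|$, then $\xi_k\le2\tau_k$ for every integer $k\ge0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

This holds however slowly the singular values decay, and it does not require any Ritz value to have converged. The proof adds the eigenvalues one at a time in decreasing order and shows that adding $\lambda_N$ raises $\xi_k$ by at most $2\lambda_N$. Some condition on the spectrum is necessary: among all simple spectra, $\xi_2/\tau_2$ is unbounded (Appendix~\ref{app:main}).

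The next result compares two different problems and uses no convexity.

\begin{proposition}\label{prop:compare}
Let $x\ge0$, and let all the pairs below satisfy~\eqref{eq:S}.
\begin{enumerate}
\item[(a)] If $1/K\le|c_j/c_j'|\le1$ for all $j$, then $\xi_{x+2\log K}(\lambda,c)\le\xi_x(\lambda,c')$.
\item[(b)] If $\lambda$ and $\nu$ satisfy~\eqref{eq:reg}, then $\xi_{\Gamma^2(x+4M\log G)}(\lambda,c)\le\xi_x(\nu,c)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\subsection{The log-determinant and quadratic terms}
The following statements need neither~\eqref{eq:S} nor regularity.

\begin{proposition}\label{prop:terms}
Suppose that $\dim\calK_k=k\ge1$.
\begin{enumerate}
\item[(a)] $E_k\le\chi_k\,\lambda_{k+1}/(1+\lambda_{k+1})$.
\item[(b)] If $\xi_k\le C\tau_\ell$ with $C\ge1$ and $\ell<r$, then $D_k\le CL_\ell$.
\item[(c)] If $k\ge k_0+\log_2\beta_1$, then $\frac12L_{k+1}\le\calF-\Ft_k\le\frac12\xi_k$.
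\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:terms}.
\end{proof}

Part (c) removes the second term of~\eqref{eq:old} and determines the sign of the error. Beyond $k_0$, the factor $\chi_k$ shrinks by at least a factor of four per step. This accounts for the very small quadratic errors reported in~\cite{HSCM}.

\subsection{Monitoring convergence}
The singular values are not available during a computation. The next bounds use only $\xi_k$, $\beta_1$, and the bidiagonal entries. With $\Theta_k=I+B_kB_k^\top$, define
\[
\omega_k=\alpha_{k+1}^2\,e_{k+1}^\top\Theta_k^{-1}e_{k+1},\qquad
\eta_k=\big(\alpha_{k+1}\beta_1\,e_{k+1}^\top\Theta_k^{-1}e_1\big)^2,\qquad
\zeta_k=\xi_k-\alpha_{k+1}^2+\omega_k .
\]

\begin{proposition}\label{prop:post}
Suppose that~\eqref{eq:gk} has produced $u_{k+1}$ and $v_{k+1}$. Then $0\le\omega_k\le\zeta_k\le\xi_k$, $\eta_k\le\beta_1^2\omega_k$, and
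\[
\log(1+\zeta_k)\le D_k\le\zeta_k,\qquad\frac{\eta_k}{1+\zeta_k}\le E_k\le\frac{\eta_k}{1+\omega_k}.
\]
In particular, $|\calF-\Ft_k|\le\frac12\max\{\zeta_k,\ \eta_k/(1+\omega_k)\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:post}.
\end{proof}

Each entry of the maximum is at most the corresponding term in~\eqref{eq:old}, and each exceeds the error it bounds by a factor of at most $1+\xi_k$. The upper bound on $E_k$ needs no trace estimate.

\section{Model Problems}\label{sec:models}

\subsection{Noisy data}
Suppose that $d$ is Gaussian with any mean and with covariance at least $\varsigma^2R$, where $\varsigma>0$. This covers a fixed true signal and misspecified hyperparameters. Each $c_j$ has variance at least $\varsigma^2$, so $\mathbb{P}\{|c_j|<x\}\le x/\varsigma$. Since $|c_j|\le\beta_1$, a union bound gives
\[
\kappa\le r\beta_1/(\varsigma\varepsilon)\qquad\text{with probability at least }1-\varepsilon .
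\]
The data norm, which multiplies the error in~\eqref{eq:old}, therefore enters~\eqref{eq:main2} only through logarithmically many extra iterations.

If $d\sim\calN(A\mu,Z)$, or if $b$ is standard Gaussian, then the $c_j$ are independent and centered with nonincreasing variances. For $i<j$ the Cauchy tail bound gives $\mathbb{P}\{|c_j/c_i|>x\}\le2/(\pi x)$. Hence $\kappa\le r^2/\varepsilon$ with probability at least $1-\varepsilon$. On this event, a simple log-convex spectrum has $\xi_k\le2\tau_\ell$ simultaneously for all pairs with $k\ge\ell+2\log(r^2/\varepsilon)$.

\subsection{Decay of the singular values}
\paragraph{Example 1: Standard decay laws.} The sequences $Cj^{-p}$ with $p>0$ and $C\exp(-aj^p)$ with $a>0$, $0<p\le1$ are log-convex, and so are their sums and products. For all of them,~\eqref{eq:count} reads $k\ge\ell+2\log\kappa$.

\paragraph{Example 2: Irregular gaps.} Let $\lambda_1,\dots,\lambda_r$ be the first terms of a sequence that tends to zero and satisfies $C_1j^{-p-1}\le\lambda_j-\lambda_{j+1}\le C_2j^{-p-1}$, with $C_1>0$ and $p>1$. The sequence $\nu_j=C_2\sum_{i\ge j}i^{-p-1}$ is log-convex and gives $\Gamma=C_2/C_1$, $G=1$. Taking $\ell=\lfloor k/(2\Gamma^2)\rfloor$ in~\eqref{eq:main2}, we obtain
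\[
\calF-\Ft_k\asymp k^{1-p}\qquad\text{for }\ \max\{1,\,4\log\kappa,\,k_0+\log_2\beta_1\}\le k\le r/2-1,
\]
with constants that depend only on $C_1,C_2,p$.

\paragraph{Example 3: Nearly double eigenvalues.} Let $p>0$, $0<\epsilon\le1$, and $\Delta_j=j^{-p}-(j+1)^{-p}$. Set $\lambda_j=j^{-p}$ for odd $j$ and $\lambda_j=\lambda_{j-1}-\epsilon\Delta_{j-1}$ for even $j$. Put $C=1+2^{p+1}$ and note that $1\le\Delta_j/\Delta_{j+1}\le C-1$. For $j<r$, the gap $\lambda_j-\lambda_{j+1}$ equals $\epsilon\Delta_j$ if $j$ is odd and lies in $[\Delta_j,C\Delta_j]$ if $j$ is even. Even indices contribute at least a fraction $1/(C+1)$ of any sum of two or more consecutive $\Delta_j$. So $\nu_j=Cj^{-p}$ shows that the spectrum is $(C(C+1),2,1/\epsilon)$-regular. The count~\eqref{eq:count} is then $O(\ell+\log(1/\epsilon)+\log\kappa)$, whereas~\eqref{eq:mmm} contains the product $\ell\log(1/\epsilon)$.

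\subsection{Two-Hyperparameter Setting}\label{ssec:two}
Let $R=\theta_1I$ and $Q=\theta_2^2Q_0$, with $\mu$ and $Q_0$ fixed. As observed in~\cite{HSCM}, one bidiagonalization then serves for all $\theta$. Changing $\theta$ only rescales $\lambda$ and $c$, so condition~\eqref{eq:count} does not depend on $\theta$. Suppose it holds. Let $\widetilde\theta$ minimize $\Ft_k$, let $\theta_*$ minimize $\calF$ over the same set, and suppose that $k\ge k_0+\log_2\beta_1$ at $\theta_*$. Then $\Ft_k(\widetilde\theta)\le\Ft_k(\theta_*)\le\calF(\theta_*)$, and~\eqref{eq:main} gives
\[
0\le\calF(\widetilde\theta)-\calF(\theta_*)\le\Gamma L_\ell(\widetilde\theta).
\]

\section{Conclusions}\label{sec:conclusions}
For log-convex spectra, genGK matches the trace and log-determinant errors of the truncated SVD up to an optimal factor of two, after a delay that is logarithmic in the irregularity of the data. Other simple spectra are covered through their distortion from a log-convex one, and the quadratic error is eventually dominated by the log-determinant error for every spectrum.

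We do not claim that the dependence on $\Gamma$ is optimal. This parameter can be large when the decay is faster than geometric or the gaps are very erratic, and then the bounds of~\cite{Jia,MMM} can be better. The approximate gradient and the effects of rounding remain to be analyzed.

\appendix

\section{Error analysis of the trace residual}

We use the following standard facts~\cite[Chapter III]{Sze}, \cite{GM}. For positive weights on $N$ distinct real nodes, the orthogonal polynomial of degree $k<N$ has $k$ simple zeros. They lie strictly between the extreme nodes, and there is a node strictly between any two of them. For the nodes $\lambda_j$ and weights $\lambda_jc_j^2$, the zeros are the Ritz values.

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}
For $k<N\le r$, define the least squares residual
\[
\rho(k,N)=\min\Big\{\sum_{j=1}^Nc_j^2P(\lambda_j)^2:\ P\in\calP_k,\ P(0)=1\Big\}.
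\]
Log-convexity and monotonicity are used only in the next lemma.

\begin{lemma}\label{lem:shift}
Under the assumptions of Proposition~\ref{prop:two}, $\rho(k,N)\le\rho(k-1,N-1)$ for $1\le k<N\le r$.
\end{lemma}
\begin{proof}
Let $P$ attain $\rho(k-1,N-1)$. By the normal equations, $P$ is orthogonal to $\calP_{k-2}$ for the weights $\lambda_jc_j^2$, $j\le N-1$. Hence $P(t)=\prod_{i=1}^{k-1}(1-t/z_i)$ with $z_i\in(\lambda_{N-1},\lambda_1)$. The product is empty if $k=1$.

Define $\psi$ on $[\lambda_{N-1},\lambda_1]$ by $\psi(\lambda_j)=\lambda_{j+1}$, with $\log\psi$ piecewise linear in $\log t$. The slopes are $\log(\lambda_{j+1}/\lambda_{j+2})/\log(\lambda_j/\lambda_{j+1})$, and they lie in $(0,1]$ by log-convexity. So $\psi(t)/\psi(z)$ lies between $1$ and $t/z$, which gives
\[
|1-\psi(t)/\psi(z)|\le|1-t/z| .
\]
Let $\widetilde P(t)=(1-t/\lambda_1)\prod_{i=1}^{k-1}(1-t/\psi(z_i))$. Then $\widetilde P\in\calP_k$, $\widetilde P(0)=1$, $\widetilde P(\lambda_1)=0$, and $|\widetilde P(\lambda_{j+1})|\le|P(\lambda_j)|$ for $j\le N-1$. Since $c_{j+1}^2\le c_j^2$,
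\[
\rho(k,N)\le\sum_{j=1}^{N-1}c_{j+1}^2\widetilde P(\lambda_{j+1})^2\le\sum_{j=1}^{N-1}c_j^2P(\lambda_j)^2 .\qedhere
\]
\end{proof}

The proposition is trivial for $k=0$ and $k\ge r$, so fix $1\le k<r$. For $k\le N\le r$, let $\xi^{(N)}$ be the value of $\xi_k$ for the problem formed by the first $N$ pairs $(\lambda_j,c_j)$. Since $\xi^{(k)}=0$, it suffices to prove
\begin{equation}\label{eq:incr}
\xi^{(N)}-\xi^{(N-1)}\le2\lambda_N,\qquad k<N\le r .
\end{equation}

\paragraph{Step 1: The increment is a Rayleigh quotient.}
Let $\calN_N\subset\R^N$ be the orthogonal complement of the subspace~\eqref{eq:coord} for the $N$-point problem. It has dimension $N-k$, and $\xi^{(N)}$ is the trace of the compression of $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ to it. Appending a zero embeds $\calN_{N-1}$ in $\calN_N$ with codimension one. If $y\ne0$ lies in $\calN_N$ and is orthogonal to $\calN_{N-1}$, then $\xi^{(N)}-\xi^{(N-1)}=y^\top\Lambda y/y^\top y$.

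Give the functions on $\{\lambda_1,\dots,\lambda_N\}$ the inner product $\inn fg=\sum_{j\le N}c_j^2f(\lambda_j)g(\lambda_j)$. Let $t$ be the identity function and $e$ the indicator of $\lambda_N$. Write $y_j=\sigma_jc_jf(\lambda_j)$, so that
\[
\xi^{(N)}-\xi^{(N-1)}=\|tf\|^2/\inn{tf}{f}.
\]
The condition $y\in\calN_N$ means $f\perp t\calP_{k-1}$. The condition $y\perp\calN_{N-1}$ means that $f$ agrees on $\lambda_1,\dots,\lambda_{N-1}$ with some $p\in\calP_{k-1}$; that is, $f-p$ is a multiple of $e$. Put
\[
g=(1-t/\lambda_N)f=(1-t/\lambda_N)p .
\]
Then $\|g\|^2-\|f\|^2=\lambda_N^{-2}\big(\|tf\|^2-2\lambda_N\inn{tf}f\big)$. So~\eqref{eq:incr} is equivalent to $\|g\|\le\|f\|$.

\paragraph{Step 2: Reduction to three vectors.}
Let $\calM=t\calP_{k-2}$. We know that $f\perp\calM$ and $f\perp t^k$. Also $g\perp e$ because $g(\lambda_N)=0$, and $g\perp\calM$ because $(1-t/\lambda_N)\calM\subset t\calP_{k-1}$.

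Since $N>k$, counting zeros shows that neither $t^k$ nor $e$ lies in $\calM$. Let $u$ and $v$ be their respective projections onto $\calM^\perp$, scaled to unit norm. Let $a$ be the projection of the constant function $p(0)$ onto $\calM^\perp$. We have $f-p(0)\in\calM+\R e$ and $g-p(0)\in\calM+\R t^k$. Projecting onto $\calM^\perp$ gives scalars $x_1,x_2$ with
\[
f=a+x_1v,\qquad g=a+x_2u .
\]

Let $h=\inn uv$, which is a positive multiple of $u(\lambda_N)$. The function $u$ is a nonzero multiple of $t$ times the orthogonal polynomial of degree $k-1$ for the weights $\lambda_j^2c_j^2$, $j\le N$. That polynomial does not vanish at the extreme node $\lambda_N$, so $h\ne0$.

\paragraph{Step 3: An identity.}
From $f\perp u$ and $g\perp v$ we get $\inn au=-hx_1$ and $\inn av=-hx_2$. Therefore
\[
\|f\|^2=\|a\|^2-2hx_1x_2+x_1^2,\qquad\|g\|^2=\|a\|^2-2hx_1x_2+x_2^2 .
\]
The squared distances from the constant $p(0)$ to $\calM+\R t^k$ and to $\calM+\R e$ are, respectively,
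\[
\|a\|^2-\inn au^2=p(0)^2\rho(k,N),\qquad\|a\|^2-\inn av^2=p(0)^2\rho(k-1,N-1).
\]
It follows that
\[
\|f\|^2-\|g\|^2=\frac{\inn au^2-\inn av^2}{h^2}=\frac{p(0)^2}{h^2}\big[\rho(k-1,N-1)-\rho(k,N)\big].
\]
This is nonnegative by Lemma~\ref{lem:shift}, which proves~\eqref{eq:incr}. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
We deform one problem into the other and bound the speed at which a level of $\xi$ moves along the iteration index.

Let $\pi_k$ be the monic orthogonal polynomials for the weights $w_j=\lambda_jc_j^2$, and write $\|p\|_w^2=\sum_jw_jp(\lambda_j)^2$. Put $\delta_k=\xi_{k-1}-\xi_k\ge0$. For $1\le k<r$ define
\[
y_j^{(k)}=w_j\pi_k(\lambda_j)\pi_{k-1}(\lambda_j)/\|\pi_{k-1}\|_w^2,\qquad1\le j\le r .
\]

\begin{lemma}\label{lem:flux}
We have $\sum_jy_j^{(k)}=0$ and $\sum_j|y_j^{(k)}|\le2\min\{\delta_k,\delta_{k+1}\}$.
\end{lemma}
\begin{proof}
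The first claim is orthogonality. For the second, apply~\eqref{eq:gk} to the matrix $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ and the vector $c$. By~\eqref{eq:S} this process produces $r$ pairs of vectors, with $(v_i)_j=\sigma_jc_j\pi_{i-1}(\lambda_j)/\|\pi_{i-1}\|_w$ and $\delta_i=\|\Sigma v_i\|_2^2$. Abbreviate its quantities $u_{k+1},\alpha_{k+1},\beta_{k+1}$ by $u,\alpha,\beta$, so that $\Sigma u=\beta v_k+\alpha v_{k+1}$. Then
\[
\beta=u^\top\Sigma v_k\le\sqrt{\delta_k},\qquad\alpha=u^\top\Sigma v_{k+1}\le\sqrt{\delta_{k+1}},\qquad\alpha\beta=v_{k+1}^\top\Sigma^2v_k=\frac{\|\pi_k\|_w}{\|\pi_{k-1}\|_w}.
\]
Thus $y^{(k)}=\alpha\beta\,v_k\circ v_{k+1}$, where $\circ$ is the entrywise product. We eliminate either $\beta v_k$ or $\alpha v_{k+1}$. Since $\Sigma$ is diagonal,
\[
y^{(k)}=\alpha\,u\circ\Sigma v_{k+1}-\alpha^2\,v_{k+1}\circ v_{k+1}=\beta\,u\circ\Sigma v_k-\beta^2\,v_k\circ v_k .
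\]
By the Cauchy--Schwarz inequality, the first form has $1$-norm at most $\alpha\sqrt{\delta_{k+1}}+\alpha^2\le2\delta_{k+1}$. In the same way, the second has $1$-norm at most $2\delta_k$.
\end{proof}

Now let $(\lambda(s),c(s))$, $0\le s\le1$, be a smooth path on which~\eqref{eq:S} holds, and denote $d/ds$ by a dot. For each $s$, let $\varphi$ be the piecewise linear function on $[0,\lambda_1]$ with $\varphi(0)=0$ and $\varphi(\lambda_j)=\dot\lambda_j$. Write $\varphi[t,z]=(\varphi(t)-\varphi(z))/(t-z)$, with $\varphi[t,t]=0$. For $1\le k<r$ set
\[
Y_j^{(k)}=2\dot c_j/c_j+\varphi[\lambda_j,0]+\sum_z\varphi[\lambda_j,z],
\]
where $z$ runs over the $2k-1$ zeros of $\pi_k\pi_{k-1}$.

\begin{lemma}\label{lem:transport}
Suppose that $\varphi$ is nonincreasing for every $s$. Suppose also that there are continuous functions $\phi_0,\phi_1\ge0$ such that
\[
\max_jY_j^{(k)}-\min_jY_j^{(k)}\le\phi_0(s)+k\phi_1(s)\qquad\text{for all $s$ and $1\le k<r$}.
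\]
If $\dot x=\phi_0+x\phi_1$ and $x(0)\ge0$, then $\xi_{x(s)}(\lambda(s),c(s))$ is nonincreasing in $s$.
\end{lemma}
\begin{proof}
Fix $1\le k<r$ and put $P=\pi_k\pi_{k-1}$. We differentiate the relation $\sum_jw_jP(\lambda_j)=0$. The polynomial $\dot\pi_{k-1}$ is orthogonal to $\pi_k$. The polynomial $\dot\pi_k$ lies in $\calP_{k-1}$, and its coefficient of $t^{k-1}$ is $-\frac{d}{ds}\trace(T_k)$. Hence
\begin{equation}\label{eq:diff}
\|\pi_{k-1}\|_w^2\,\frac{d}{ds}\trace(T_k)=\sum_j\dot w_jP(\lambda_j)+\sum_jw_j\varphi(\lambda_j)P'(\lambda_j).
\end{equation}
For a zero $z$ of $P$, let $P_z$ be the polynomial $P(t)/(t-z)$. Then $P'=\sum_zP_z$ and
\[
\varphi(\lambda_j)P_z(\lambda_j)=\varphi(z)P_z(\lambda_j)+\varphi[\lambda_j,z]P(\lambda_j).
\]
By orthogonality, $\sum_jw_jP_z(\lambda_j)$ equals $\|\pi_{k-1}\|_w^2$ when $z$ is a zero of $\pi_k$, and it vanishes when $z$ is a zero of $\pi_{k-1}$. Also $\dot w_j/w_j=2\dot c_j/c_j+\varphi[\lambda_j,0]$. Let $z_1>\dots>z_k$ be the zeros of $\pi_k$. Substituting in~\eqref{eq:diff} gives
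\[
\dot\xi_k=\Big[\sum_{j=1}^r\varphi(\lambda_j)-\sum_{i=1}^k\varphi(z_i)\Big]-\sum_jy_j^{(k)}Y_j^{(k)}.
\]
The bracket is nonpositive, since $z_i\le\lambda_i$ and $\varphi$ is nonincreasing and nonpositive. In the last sum we may subtract from $Y_j^{(k)}$ the midpoint of its range. Lemma~\ref{lem:flux} then yields
\begin{equation}\label{eq:speed}
\dot\xi_k\le(\phi_0+k\phi_1)\min\{\delta_k,\delta_{k+1}\}.
\end{equation}
For the remaining indices, $\dot\xi_0=\sum_j\varphi(\lambda_j)\le0$ and $\dot\xi_k=0$ for $k\ge r$.

Since $x(s)$ is nondecreasing, $[0,1]$ splits into finitely many intervals, on each of which $k-1\le x\le k$ for a fixed integer $k\ge1$. There $\xi_x=(k-x)\xi_{k-1}+(x-k+1)\xi_k$. The minimum in~\eqref{eq:speed} allows us to bound both $\dot\xi_{k-1}$ and $\dot\xi_k$ in terms of $\delta_k$. Therefore
\begin{align*}
\frac{d}{ds}\xi_{x(s)}&\le\Big[(k-x)\big(\phi_0+(k-1)\phi_1\big)+(x-k+1)(\phi_0+k\phi_1)-\dot x\Big]\delta_k\\
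&=(\phi_0+x\phi_1-\dot x)\,\delta_k=0 .\qedhere
\end{align*}
\end{proof}

\paragraph{Part (a).} Keep $\lambda$ fixed and take $c_j(s)=|c_j'|^{1-s}|c_j|^s$. Then $\varphi=0$ and $Y_j^{(k)}=2\log|c_j/c_j'|\in[-2\log K,0]$. Apply Lemma~\ref{lem:transport} with $\phi_0=2\log K$ and $\phi_1=0$.

\paragraph{Part (b).} Keep $c$ fixed and take $\lambda(s)=(1-s)\nu+s\lambda$. For $i<j\le r+1$,
\[
\varphi[\lambda_i(s),\lambda_j(s)]=-a(\gamma_{ij},s),\qquad a(\gamma,s)=\frac{1-\gamma}{1-s(1-\gamma)} .
\]
For $0<\gamma\le1$ the function $a$ is nonnegative and decreasing in $\gamma$, and $\int_0^1a(\gamma,s)\,ds=\log(1/\gamma)$. Put $a_1=a(1/\Gamma,s)$ and $a_2=a(1/(\Gamma G),s)$, and drop $s$ from the notation. By~\eqref{eq:reg}, all divided differences of $\varphi$ lie in $[-a_2,0]$, and $\varphi[\lambda_j,0]\ge-a_1$.

Fix $j$ and consider a zero $z\in[\lambda_{l+1},\lambda_l]$. If $l\ge j+M$ or $l+1\le j-M$, then $\varphi[\lambda_j,z]$ is a convex combination of $\varphi[\lambda_j,\lambda_l]$ and $\varphi[\lambda_j,\lambda_{l+1}]$, so it is at least $-a_1$. There are at most $2M$ other intervals, and each contains at most one zero of $\pi_k$ and one of $\pi_{k-1}$. Consequently
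\[
-2ka_1-4M(a_2-a_1)\le Y_j^{(k)}\le0 .
\]
Apply Lemma~\ref{lem:transport} with $\phi_0=4M(a_2-a_1)$ and $\phi_1=2a_1$. Their integrals are $4M\log G$ and $2\log\Gamma$, so $x(1)\le\Gamma^2(x(0)+4M\log G)$. The claim follows because $\xi_x$ is nonincreasing in $x$. \qed

\section{Error analysis of the objective function}

\subsection{Proof of Proposition~\ref{prop:terms}}\label{app:terms}
\paragraph{Part (a).} For any matrix $X$ we have $b^\top(I+XX^\top)^{-1}b=\min_x(\|b-Xx\|_2^2+\|x\|_2^2)$. Apply this with $X=\Ah V_k$ and with $X=\Ah$. Writing $x_*=(I+H)^{-1}\Ah^\top b$, we get
\[
E_k=\min_{x\in\calK_k}(x_*-x)^\top(I+H)(x_*-x)=\min_{p\in\calP_k,\ p(-1)=1}\ \sum_{j=1}^rc_j^2\frac{\lambda_j}{1+\lambda_j}p(\lambda_j)^2 .
\]
Take $p(t)=\prod_{i\le k}(\lambda_i-t)/(1+\lambda_i)$. It vanishes at $\lambda_1,\dots,\lambda_k$, and $0\le p(\lambda_j)\le\prod_{i\le k}\lambda_i/(1+\lambda_i)$ for $j>k$. The claim follows from $\sum_jc_j^2\le\beta_1^2$.

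\paragraph{Part (b).} Let $f(t)=\log(1+t)$. Let $h_j\in[0,1]$ be the squared distance from the $j$th right singular vector to $\calK_k$, so that $\xi_k=\sum_jh_j\lambda_j$. For each unit Ritz vector $x$, Jensen's inequality gives $f(x^\top Hx)\ge x^\top f(H)x$. Summing, $\logdet(I+T_k)\ge\sum_j(1-h_j)f(\lambda_j)$, and so
\begin{equation}\label{eq:jensen}
D_k\le\sum_jh_jf(\lambda_j)\le\xi_k .
\end{equation}
The assumption says that $\sum_{j\le\ell}h_j\lambda_j\le\sum_{j>\ell}(C-h_j)\lambda_j$. Since $f(t)/t$ is decreasing and $C-h_j\ge0$,
\[
\sum_{j\le\ell}h_jf(\lambda_j)\le\frac{f(\lambda_{\ell+1})}{\lambda_{\ell+1}}\sum_{j\le\ell}h_j\lambda_j\le\frac{f(\lambda_{\ell+1})}{\lambda_{\ell+1}}\sum_{j>\ell}(C-h_j)\lambda_j\le\sum_{j>\ell}(C-h_j)f(\lambda_j).
\]
With~\eqref{eq:jensen}, this gives $D_k\le CL_\ell$.

\paragraph{Part (c).} If $\beta_1\le1$, then $\chi_k\le1$. If $\beta_1>1$, then $k>k_0$ and $\chi_k\le\beta_1^24^{-(k-k_0)}\le1$. In both cases, part (a) gives $E_k\le\log(1+\lambda_{k+1})$. Combine this with $E_k\ge0$, $L_k\le D_k\le\xi_k$, and~\eqref{eq:split}. \qed

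\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\nu$ be as in Definition~\ref{def:reg} and put $c_j'=\max_{i\ge j}|c_i|$. Then $c'$ is nonincreasing and $1/\kappa\le|c_j|/c_j'\le1$. With $x=\Gamma^2(\ell+4M\log G)$,
\[
\xi_k(\lambda,c)\le\xi_{x+2\log\kappa}(\lambda,c)\le\xi_x(\lambda,c')\le\xi_\ell(\nu,c')\le2\sum_{j>\ell}\nu_j\le2\Gamma\tau_\ell .
\]
These inequalities use, in order, \eqref{eq:count}, the two parts of Proposition~\ref{prop:compare}, Proposition~\ref{prop:two}, and $\gamma_{j,r+1}\ge1/\Gamma$. Proposition~\ref{prop:terms}(b) now gives $D_k\le2\Gamma L_\ell$. The bounds~\eqref{eq:main} follow from~\eqref{eq:split}, $D_k\ge L_k$, $E_k\ge0$, and Proposition~\ref{prop:terms}(a). The lower bound in~\eqref{eq:main2} is Proposition~\ref{prop:terms}(c).

\paragraph{Optimality.} Let $m=n=r=k+1$ and let all the $c_j$ be equal. A divided difference of order $k$ annihilates $\calP_{k-1}$. So the complement of~\eqref{eq:coord} is spanned by the vector with entries $y_j=\sigma_j^{-1}\prod_{i\ne j}(\lambda_j-\lambda_i)^{-1}$, and
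\begin{equation}\label{eq:onehole}
\xi_k=\frac{\sum_j\lambda_jy_j^2}{\sum_jy_j^2},\qquad y_j^2\ \propto\ \lambda_j\prod_{i\ne j}(1-\lambda_j/\lambda_i)^{-2}.
\end{equation}
Take $\lambda_j=tq^j$ and $c_j=t$, with $t>0$ and $0<q<1$. As $q\to0$ we have $y_{r-i}^2/y_r^2=q^{i^2}(1+O(q))$ for $0\le i\le k$. Hence
\[
\frac{\xi_k}{\tau_k}=\frac{\sum_{i=0}^kq^{i^2-i}}{\sum_{i=0}^kq^{i^2}}\,(1+O(q))\longrightarrow2 .
\]
For fixed $q$, both $\xi_k$ and $\tau_k$ are proportional to $t$. As $t\to0$ we have $D_k=\xi_k+O(t^2)$, $L_k=\tau_k+O(t^2)$, and $E_k\le\beta_1^2=O(t^2)$. Letting first $t\to0$ and then $q\to0$ gives $D_k/L_k\to2$ and $(\calF-\Ft_k)/L_k\to1$. \qed

Formula~\eqref{eq:onehole} also shows that the spectrum must be restricted. For $\lambda=(1+\epsilon,1,t)$ with $0<t<1$, it gives $\xi_2\to1$ as $\epsilon\to0$, while $\tau_2=t$.

\subsection{Proof of Proposition~\ref{prop:post}}\label{app:post}
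Write $U=U_{k+1}$, $v=v_{k+1}$, and $X=\Ah(I-\Pi_k)$. Then $I+\Ah\Ah^\top=W_k+XX^\top$, and~\eqref{eq:gk} gives
\[
W_k^{-1}=I-UU^\top+U\Theta_k^{-1}U^\top,\qquad U^\top X=\alpha_{k+1}e_{k+1}v^\top,\qquad b=\beta_1Ue_1 .
\]
It follows that $X^\top W_k^{-1}b=\pm\sqrt{\eta_k}\,v$, and that
\[
S=X^\top W_k^{-1}X=X^\top(I-UU^\top)X+\omega_kvv^\top
\]
has trace $\zeta_k$ and satisfies $\omega_kvv^\top\preceq S\preceq\zeta_kI$. The determinant lemma and the Woodbury formula give
\[
D_k=\logdet(I+S),\qquad E_k=\eta_k\,v^\top(I+S)^{-1}v .
\]
The bounds on $E_k$ follow from the bounds on $S$. Those on $D_k$ follow from $1+\trace(S)\le\det(I+S)\le e^{\trace(S)}$. Since $\Theta_k^{-1}\preceq I$, we have $\omega_k\le\alpha_{k+1}^2$, and so $\zeta_k\le\xi_k$. By the Cauchy--Schwarz inequality, $\eta_k\le\beta_1^2\omega_k\,e_1^\top\Theta_k^{-1}e_1\le\beta_1^2\omega_k$. The last claim follows from~\eqref{eq:split}, because $D_k$ and $E_k$ are nonnegative. \qed

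\end{document}
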